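# The Sherali-Adams System applied to Partial Colorings of Borsuk Graphs: How Far Local Dimension Reduction Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbas, Georgiou and Magen build level-$t$ Sherali-Adams solutions for graphs of vector chromatic number $2+O(\delta)$ by moving each set of $t$ vertices to a $t$-dimensional sphere. For fixed $k\ge3$, their experiment also $k$-colors all but an $O((t\delta)^{(k-1)/2})$ fraction of the vertices. We ask when this guarantee can be improved.

We construct Borsuk graphs showing that, up to logarithmic factors, it is optimal at all levels from $\delta^{-(1-2/k)}$ to $1/\delta$. For odd $k$ the exponent $1-2/k$ is sharp: at polynomially lower levels, every graph in the class has a solution whose uncolored fraction is smaller than any fixed power of $\delta$. In particular, about $\delta^{-1/3}$ levels can refute 3-colorability, although there is no odd cycle shorter than $\delta^{-1/2}$.

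The lower bound rests on a Sherali-Adams form of Gaussian concentration, at a level nearly linear in the dimension. The new solutions hide the Borsuk-Ulam obstruction in a system of parity equations.

## 1 Introduction

A *partial $k$-coloring* of a graph deletes some vertices and properly colors the others with $k$ colors. The objective is to delete as few vertices as possible. For $k=1$ this is VERTEX COVER. The level-$t$ Sherali-Adams relaxation replaces a solution by consistent distributions of solutions on the sets of at most $t$ vertices.

Let $\mathcal G_\delta$ be the class of finite graphs that have unit vectors $z_v$ with $\|z_u+z_v\|\le2\sqrt\delta$ on every edge. Benabbas, Georgiou and Magen [BGM10] proved that *every* graph in $\mathcal G_\delta$ has a level-$\Theta(\epsilon^2/\delta)$ VERTEX COVER solution of value $1/2+\epsilon$ per vertex. The relaxation thus regards these graphs as nearly bipartite, even though their independence ratio can be arbitrarily small.

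We study how far this conclusion can be strengthened when a few more colors are available. Let $\Delta_k(t,\delta)$ be the supremum, over $\mathcal G_\delta$, of the fraction of vertices deleted by an optimal level-$t$ solution. Experiment Local-Global of [BGM10] extends directly to every fixed $k\ge3$ (see Section 4) and gives

$$\Delta_k(t,\delta)=O\big((t\delta)^{(k-1)/2}\big).\tag{1}$$

Our first result shows that (1) is essentially optimal at high levels. Throughout, $\lambda=\ln(1/\delta)$.

**Theorem 1.1.** *Fix $k\ge3$, let $\delta$ be sufficiently small, and let $\lambda^{30}\delta^{-(1-2/k)}\le t\le1/\delta$. Then*
$$\Delta_k(t,\delta)\ge\lambda^{-15k}(t\delta)^{(k-1)/2}.$$

For example, take $k=3$ and $t\approx\lambda^{30}\delta^{-1/3}$. Every $t$-vertex subgraph of the instance is bipartite, and its level-$t$ VERTEX COVER value is at most $1/2+o(1)$. The same level nevertheless proves that the instance is not 3-colorable.

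Just below this level, the value drops far beneath (1).

**Theorem 1.2.** *Let $\delta$ be sufficiently small and $2\le t\le\lambda^{-3}\delta^{-1/3}$. Then*
$$\Delta_3(t,\delta)\le\exp\big(-1/(\delta t^3\lambda^7)\big).$$
*If $t\le\lambda^{-2}\delta^{-1/4}$, then $\Delta_3(t,\delta)=0$.*

**Theorem 1.3.** *Fix an odd $k\ge5$ and $\epsilon,A>0$. If $\delta$ is sufficiently small and $t\le\delta^{-(1-2/k)+\epsilon}$, then $\Delta_k(t,\delta)\le\delta^A$.*

So for every odd $k\ge3$ the experiment becomes optimal, up to logarithmic factors, at level $\delta^{-(1-2/k)+o(1)}$.

Two questions remain open. For even $k$, the inequality $\Delta_k\le\Delta_{k-1}$ only places the exponent between $1-2/(k-1)$ and $1-2/k$. Also, the level at which $\Delta_3$ first becomes nonzero is located only between about $\delta^{-1/4}$ and $\delta^{-1/3}$. All our results concern the linear system, without semidefinite constraints.

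**Outline of the method:** Coloring a Borsuk graph with $k$ colors is essentially the same as finding an odd Lipschitz map to $S^{k-2}$. Pass to dimension $t$ as in [BGM10], and then keep only a few coordinates. Vectors shrink to length about $1/\sqrt t$, while edges still have width up to $2\sqrt\delta$. What remains is a low-dimensional sphere with a grid of side $T\approx1/\sqrt{t\delta}$.

Sweeping such a grid on $S^{k-1}$ takes $T^{k-2}$ vertices at a time. The equation $t=T^{k-2}$ gives $t=\delta^{-(1-2/k)}$.

For Theorem 1.1 we show that the loss of $\sqrt t$ is unavoidable. Any level-$t$ solution on a high-dimensional Borsuk graph can be decoded into a solution on this coarse grid. For Theorems 1.2 and 1.3 we construct local odd maps that survive almost $T^{k-2}$ levels. When $k=3$ there is an explicit formula. For larger odd $k$ we use obstruction theory.

**Comparison to other works:** Gaps such as those of [CMM09, CŽ23], and the hardness results in the recent preprints [OAI26a, OAI26b], exhibit particular hard instances. Like [BGM10, BCGM11], we instead ask what the vector representation alone guarantees. We know of no earlier determination of $\Delta_k$ for $k\ge3$.

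On the side of certificates, the standard sweep of a net of $S^{k-1}$ refutes $k$-colorability at level $O(\delta^{-(k-2)/2})$. Kauers, O'Donnell, Tan and Zhou [KOTZ14] certify that Frankl-Rödl graphs have small independent sets with sum-of-squares degree $O(1/\delta)$. The exponent in Theorem 1.1 is smaller than both.

Several of our tools are borrowed. Approximate positive semidefiniteness by sampling appears in [OS19, KL26], and decorrelation by conditioning in [BRS11]. Concentration is proved through a drift in [Leh13], and with polynomially many queries in [EMM20]. Lemma 7.2 adapts the Maurey-Pisier argument [Pis86]. Parity arguments were embedded in the two-dimensional Tucker lemma in [ABB20]. Lemma 8.3 is a Federer-Fleming deformation [FF60] for Hausdorff content, in the spirit of [LLNR22].

## 2 Preliminaries

**Definition 2.1.** (*Borsuk graphs*) The graph $B^n_\delta$ has the unit vectors of $\mathbb R^n$ as vertices, with $x,y$ adjacent when $\|x+y\|\le2\sqrt\delta$.

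Thus $\mathcal G_\delta$ consists of the finite graphs with a homomorphism to some $B^n_\delta$. Equivalently, their vector chromatic number is at most $2+2\delta/(1-2\delta)$. By the triangle inequality, their odd cycles have length at least $\delta^{-1/2}$.

The letters $c,C$ denote positive constants that may depend on parameters declared fixed. Logarithms are natural. We use two standard facts.

**Fact 2.2.** [DS01] *An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. Consequently, when $a=b=n\ge s$, the $2s$-th moment of its norm is at most $(Cn)^s$.*

**Fact 2.3.** (Borsuk-Ulam; see [Mat03]) *If $k$ closed sets cover $S^{k-1}$, one of them contains two antipodal points.*

## 3 Strong relaxations for partial colorings

A *level-$t$ family* gives every set of at most $t$ variables a joint distribution, and these distributions agree on intersections. Conditioning on an event of positive probability that involves $s$ variables leaves a level-$(t-s)$ family. Families indexed by points of a Euclidean space will always depend measurably on the points.

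A *level-$t$ solution* for a graph is such a family with one variable in $\{1,\dots,k,*\}$ for each vertex. Adjacent vertices never receive the same value in $\{1,\dots,k\}$. Its *value* is the average probability of $*$, which stands for deletion.

We need the following form of the lower bound for Tseitin's parity equations [Gri01]. A short proof is in the Appendix.

**Lemma 3.1.** *There is $\gamma>0$ such that every large even $N$ admits a 3-regular graph $\Gamma$ on $\{1,\dots,N\}$ and a level-$\lfloor\gamma N\rfloor$ family of bits $(f_e)_{e\in E(\Gamma)}$ with the following property. Whenever all edges at $v$ are sampled,*
$$[v=1]+\sum_{e\ni v}f_e\equiv0\pmod2.\tag{2}$$

## 4 Local Distributions of Colorings from Local Odd Maps

**Definition 4.1.** (*Local odd maps*) A *$(t,L)$-local odd map* from $S^{d-1}$ to $S^j$ is a level-$t$ family of variables $F(x)\in S^j$, for $x\in S^{d-1}$, that always satisfies
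$$\|F(x)+F(y)\|\le L\|x+y\|.$$

Fix such a map with $j=k-2$, a graph in $\mathcal G_\delta$, and $n\ge\max(t,d)$. Let $p_1,\dots,p_k\in S^{k-2}$ form a regular simplex. Step (a) below comes from Experiment Local-Global.

**Experiment Local-Coloring**

The input is a set $U$ of at most $t$ vertices.

(a) Embed the span of $(z_v)_{v\in U}$ linearly and isometrically in $\mathbb R^n$, and apply a uniformly random orthogonal map.

(b) Let $x_v$ be the first $d$ coordinates of the image of $z_v$. Delete $v$ if $\|x_v\|\le r:=2kL\sqrt\delta$.

(c) Sample $F$ at the remaining points $\hat x_v=x_v/\|x_v\|$. Give $v$ the first color $i$ that maximizes $p_i\cdot F(\hat x_v)$.

**Lemma 4.2.** *If there is a $(t,L)$-local odd map from $S^{d-1}$ to $S^{k-2}$, then*
$$\Delta_k(t,\delta)\le\big(4ek^2L^2\delta\,(t+d+2)/d\big)^{d/2}.$$
*If $d=t$ and $2kL\sqrt\delta<1$, then $\Delta_k(t,\delta)=0$.*

*Proof.* The law of the vectors produced in (a) depends only on their Gram matrix. Since $F$ is also consistent, the experiment defines a level-$t$ family.

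If $uv$ is an edge and neither end is deleted, then
$$\|\hat x_u+\hat x_v\|\le2\|x_u+x_v\|/\|x_u\|<2/(kL).$$
Hence $\|F(\hat x_u)+F(\hat x_v)\|<2/k$. Every unit vector has inner product at least $1/(k-1)$ with some $p_i$, so the two colors differ.

Take $n=t+d+2$. The density of $x_v$ is at most
$$\pi^{-d/2}\,\Gamma(n/2)/\Gamma((n-d)/2)\le(n/2\pi)^{d/2}.$$
The ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, which gives the first claim. For the second, take $n=d=t$, so that $\|x_v\|=1$. □

The identity map, with $d=k-1$ and $L=1$, gives (1). To do better we need $d\ge k$, where no continuous odd map exists.

## 5 An easy Solution for Three Colors

**Proposition 5.1.** *For all $t,d\ge2$ there is a $(t,L)$-local odd map from $S^{d-1}$ to $S^1$ with $L\le Ctd\log^3(td)$, where $C$ is absolute.*

We attach a hyperplane to every vertex of $\Gamma$. Random hyperplanes have the following properties, as shown in the Appendix.

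**Lemma 5.2.** *There are an integer $a=O(d\log(td))$, an even $N=O(ta)$ with $3at\le\gamma N$, and vectors $g_1,\dots,g_N\in\mathbb R^d$ such that, with $w=d/N$:*

*(i) for every unit $x$, the set $A(x)=\{v:|g_v\cdot x|<w\}$ has size at most $a$;*

*(ii) $\sum_{v\in W}|g_v\cdot y|\le4a\sqrt{\log N}\,\|y\|$ for all $y$ and all $|W|\le a$.*

*Proof.* (of Proposition 5.1) Let $\sigma_v(x)\in\{\pm1\}$ be the sign of $g_v\cdot x$, and let $s_v(x)$ be $g_v\cdot x/w$ truncated to $[-1,1]$. Regard $S^1$ as a subset of $\mathbb C$. For each edge $e=uv$ of $\Gamma$ put
$$\psi_e(x)=\exp\big(\tfrac{i\pi}2(1-s_u(x)s_v(x))\big).$$
Using the bits of Lemma 3.1, define
$$F(x)=\sigma_1(x)\prod_{e=uv}\big(\sigma_u(x)\sigma_v(x)\psi_e(x)\big)^{f_e}.\tag{3}$$
The factor of $e$ equals 1 unless $e$ meets $A(x)$. So $t$ values of $F$ read at most $3at$ bits, and (3) defines a level-$t$ family.

Set $L=12\pi a\sqrt{\log N}/w$, which has the claimed size. It suffices to check pairs with $\|x+y\|<2/L$. Let $W=A(x)\cup A(y)$. Sample the bits on the edges meeting $W$, and set all other bits to zero.

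The total exponent of $\sigma_v$ in (3) is $b_v=[v=1]+\sum_{e\ni v}f_e$. It is even for $v\in W$ by (2), while $\sum_vb_v$ is odd. For $v\notin W$, property (ii) gives $|g_v\cdot(x+y)|<w$, so $\sigma_v(y)=-\sigma_v(x)$. Therefore $\prod_v\sigma_v^{b_v}$ has opposite signs at $x$ and $y$, and

$$\begin{aligned}|F(x)+F(y)|&\le\sum_e|\psi_e(x)-\psi_e(y)|\le\frac{3\pi}2\sum_v|s_v(x)+s_v(y)|\\&\le\frac{3\pi}{2w}\sum_{v\in W}|g_v\cdot(x+y)|\le L\|x+y\|.\qquad\square\end{aligned}$$

*Proof.* (of Theorem 1.2) Put $D=1/(\delta t^3\lambda^7)\ge\lambda^2$.

If $t\le2D$, use Proposition 5.1 with $d=t$. Then $L^2\delta=O(\delta t^4\lambda^6)=O(1/\lambda)$, and Lemma 4.2 gives value zero. This case includes all $t\le\lambda^{-2}\delta^{-1/4}$.

Otherwise use $d=\lceil2D\rceil\le t$. Lemma 4.2 gives the bound $(C\delta t^3d\lambda^6)^{d/2}\le e^{-D}$. □

## 6 Concentration of Measure for the Sherali-Adams System

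In this section $f(x)$ and $g(x)$, for $x\in\mathbb R^n$, are 0/1 variables of one family. Call the family *$\Lambda$-separated* if $\Pr[f(x)=g(y)=1]=0$ whenever $\|x-y\|\le\Lambda$. Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^n$.

**Lemma 6.1.** *Let $n$ be a large power of two. Every $(\log^7n)$-separated family of level at least $n\log^{12}n$ satisfies*
$$\mathbb E\Pr[f(Z)=g(Z')=1]=O(1/\log n).$$

We will shrink the two Gaussian clouds gradually, keeping their centers close and losing little of this probability.

For a $\rho$-correlated standard Gaussian pair $(Z,Z_\rho)$, write
$$K(\rho)=\mathbb E\Pr[f(Z)=g(Z_\rho)=1],\qquad m(\rho)=\frac{K(\rho)-K(0)}\rho.$$
The next lemma, proved in the Appendix, says that $K$ is almost linear near zero.

**Lemma 6.2.** *Suppose the level is at least $16N$, where $N\ge2$, and $1/n\le\eta\le1/2$ are powers of two. Then*
$$|m(\eta)-m(1/n)|\le16\eta+16n/(N-1).$$

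*Proof.* (of Lemma 6.1) Choose a power of two $\eta\in[\frac12\log^{-2}n,\ \log^{-2}n]$, and put $N=n/\eta^2$. A *state* consists of a conditioned family, centers $u,v$, and a radius $r$. Its value is
$$\Psi=\mathbb E\Pr[f(u+rZ)=g(v+rZ')=1].$$

We claim that $r$ can be replaced by $r\sqrt{1-\eta}$ at the following cost:

- $\Psi$ decreases by $O(\eta^2)$;
- $\|u-v\|$ increases by at most $r/\eta^2$;
- we condition on at most $N(\eta^{-2}+1)$ further variables.

To prove the claim, rescale so that $r=1$.

*Reaching a stable state.* A *move* conditions on at most $N$ variables and shifts $u$ by at most 1. While some move raises the value by more than $\eta^2$, make it. This happens at most $\eta^{-2}$ times. Let $\Psi$ now denote the resulting value. Translate the arguments of $f$ and $g$ separately, so that both centers are written as 0.

*Removing correlations.* Reveal $g$ at independent Gaussian points, one at a time. Let $R(x,y)$ be the current conditional covariance of $f(x)$ and $g(y)$. Each step lowers the expected conditional variance of $f(Z)$ by at least the expectation of $R(Z,Z')^2$. Hence, after some fixed number of steps below $N$, that expectation is at most $1/N$.

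The conditioned value has mean $\Psi$, and by stability it never exceeds $\Psi+\eta^2$. Two applications of Markov's inequality give an outcome for which
$$K(0)\ge\Psi-2\eta^2,\qquad\big(\mathbb E R(Z,Z')^2\big)^{1/2}\le\theta:=\sqrt{3/N}\le\eta^2.\tag{4}$$
Fix this outcome.

*Bounding the linear term.* Let $p(x)=\Pr[f(x)=1]$ and $q(x)=\Pr[g(x)=1]$. Put
$$a(w)=\mathbb Ep(Z+w),\quad b=\mathbb Eq(Z),\quad\alpha=\mathbb E[p(Z)Z],\quad\beta=\mathbb E[q(Z)Z].$$
Shifting $u$ by $w$, with $\|w\|\le1$, gives the value $a(w)b+\mathbb ER(Z+w,Z')$. By Cauchy-Schwarz, the last term has absolute value at most $\theta e^{\|w\|^2/2}$.

The conditioning and this shift together form one move from the stable state. With (4), this yields
$$b\,(a(w)-a(0))\le3\eta^2+3\theta\le6\eta^2.$$
We have $\nabla a(0)=\alpha$, and the second derivatives of $a$ in unit directions are bounded by 2. Thus $a(w)-a(0)\ge\alpha\cdot w-\|w\|^2$. Bessel's inequality gives $\|\alpha\|\le1$ and $\|\beta\|^2\le b$. Taking $w=\alpha/2$ shows that $b\|\alpha\|^2\le24\eta^2$, and so $|\alpha\cdot\beta|\le5\eta$.

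*Shrinking the clouds.* By the Hermite expansion,
$$|\mathbb Ep(Z)q(Z_\rho)-a(0)b-\rho\,\alpha\cdot\beta|\le\rho^2.$$
The density of $(Z,Z_\rho)$ relative to $(Z,Z')$ has variance $(1-\rho^2)^{-n}-1$. At $\rho=1/n$ this is at most $2/n$. Therefore
$$|K(1/n)-K(0)|\le5\eta/n+1/n^2+\theta\sqrt{2/n}=O(\eta/n).$$
Lemma 6.2 now gives $K(\eta)\ge K(0)-O(\eta^2)$. But $K(\eta)$ is the average value of the states of radius $\sqrt{1-\eta}$ obtained by adding the same Gaussian vector $\sqrt\eta\,Z''$ to both centers. One of these states proves the claim.

Start from $u=v=0$ and $r=1$, and apply the claim $J=\lceil2\eta^{-1}\log n\rceil$ times. This uses $O(n\log^{11}n)$ levels. At the end, $r\le1/n$ and $\|u-v\|\le2\eta^{-3}\le\log^7n-1$. By separation, the final value is at most
$$\Pr[r\|Z-Z'\|>1]\le2/n.$$
So the initial value is at most $2/n+O(J\eta^2)=O(1/\log n)$. □

## 7 Borsuk Graphs on which the Experiment is Nearly Optimal

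Let $k,t,\delta$ be as in Theorem 1.1. Choose a power of two $n\in(t/(2\lambda^{13}),\ t/\lambda^{13}]$, and set
$$\sigma=\frac{\sqrt\delta}{4\lambda^7},\qquad\phi=\frac{\sqrt{t\delta}}{\lambda^{15}},\qquad s=\lceil\lambda\rceil.$$
Note that $\lambda/3\le\log n\le\lambda$.

**The instance:** Partition $S^{n-1}$ into finitely many cells of equal measure and diameter at most $\sqrt\delta/2$ (see [FS02]). Let $G$ be the subgraph of $B^n_\delta$ induced by one point from each cell. Fix a level-$t$ solution on $G$, and let $\nu$ be its value.

For $x\in\mathbb R^n$, let $f_i(x)$ indicate that $\|x\|\ge1/2$ and that the vertex of the cell containing $x/\|x\|$ has color $i$. The choice of cells gives
$$f_i(x)f_i(y)=0\quad\text{whenever }\|x+y\|\le\sqrt\delta/4.\tag{5}$$

**The coarse graph:** Take a maximal subset of $S^{k-1}$ with pairwise angles at least $\phi/4$, and let $P$ consist of its points and their antipodes. Then $|P|=O(\phi^{-(k-1)})$. Define a graph $H$ on $P$ by joining $\xi$ and $\zeta$ when the angle between $\xi$ and $-\zeta$ is at most $\phi$.

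The graph $H$ is not $k$-colorable. This follows by applying Fact 2.3 to the closed $\phi/4$-neighborhoods of the color classes.

Let $A$ be an $n\times k$ matrix with independent $N(0,1/n)$ entries. For each $\xi\in P$ draw $s^2$ independent samples $A\xi+\sigma Z$. Let $\hat a_i(\xi)$ be the average of $f_i$ over these samples. Probabilities below are over $A$, the samples and the local distributions.

**Lemma 7.1.** *For all $i$ and $\xi$, the probability that both $\hat a_i(\xi)$ and $\hat a_i(-\xi)$ are at least $1/(4k)$ is $\delta^{\omega(1)}$.*

*Proof.* Fix $A$. By (5), the variables $f(y)=f_i(A\xi+\sigma y)$ and $g(y)=f_i(-A\xi-\sigma y)$ are $\lambda^7$-separated. Lemma 6.1 applies to them even after conditioning on $2s$ variables. Applying it $s$ times shows that $s$ prescribed samples at $\xi$ and $s$ prescribed samples at $-\xi$ all have $f_i=1$ with probability at most $(C/\lambda)^s$.

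On the event in the statement, at least a fraction $(8k)^{-2s}$ of the choices of such samples have this property. So the event has probability at most $(64k^2C/\lambda)^s$. □

**Lemma 7.2.** *If $\xi,\zeta\in P$ are at angle at most $\phi$, then $|\hat a_i(\xi)-\hat a_i(\zeta)|\ge1/(4k)$ with probability $\delta^{\omega(1)}$.*

*Proof.* Assume $\xi\ne\zeta$. Let $\omega:[0,\phi']\to S^{k-1}$ be the unit-speed geodesic from $\zeta$ to $\xi$. Take $\theta$ uniform in $[0,\phi']$ and fresh Gaussian vectors $Z_1,\dots,Z_n$. Define
$$Y=\frac{\phi'}{\sigma n}\sum_{l=1}^nf_i(A\omega(\theta)+\sigma Z_l)\;Z_l\cdot A\omega'(\theta).$$
For fixed $A$, differentiating the Gaussian density gives
$$\mathbb E_{\theta,Z_1,\dots,Z_n}Y=\mathbb E_Zf_i(A\xi+\sigma Z)-\mathbb E_Zf_i(A\zeta+\sigma Z).\tag{6}$$
This is an identity of linear forms in the color indicators of the vertices of $G$. It can therefore be used inside products of degree at most $t$.

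Given $\theta$, the vector $A\omega'(\theta)$ is independent of the points queried by $Y$ and of the $Z_l$. Conditioned on these and on the colors, $Y$ is a centered Gaussian. Its variance is at most $\phi^2\|\mathbf Z\|^2/(\sigma n)^2$, where $\mathbf Z$ is the matrix with columns $Z_l$. Fact 2.2 gives
$$(\mathbb EY^{2s})^{1/2s}\le\frac{C\phi\sqrt s}{\sigma\sqrt n}\le\frac C\lambda.\tag{7}$$

Let $D_l\in[-1,1]$ be the difference between the values of $f_i$ at the $l$-th samples of $\xi$ and $\zeta$. The $2s$-th moment of $\hat a_i(\xi)-\hat a_i(\zeta)$ is the average of $\mathbb E[D_{l_1}\cdots D_{l_{2s}}]$ over all index tuples.

Suppose at least $s$ indices occur exactly once in a tuple. By (6), we may replace each corresponding factor by a copy of $Y$ that uses the same $A$ and is otherwise fresh. The new product reads at most $2sn\le t$ variables, so its factors have a joint distribution. Hölder's inequality and (7) bound the term by $(C/\lambda)^s$.

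In any other tuple, at least $s/2$ positions repeat an earlier index. These tuples form a fraction at most $4^s(2/s)^{s/2}$ of all tuples. The moment is therefore at most $(C/\sqrt\lambda)^s$, and Markov's inequality finishes the proof. □

*Proof.* (of Theorem 1.1) Label $\xi$ by the first color $i$ with $\hat a_i(\xi)\ge1/(2k)$, or by $*$ if there is none.

The label $*$ requires that all $f_i$ vanish on more than half of the samples. Each sample has a uniform direction, and has norm below $1/2$ with probability at most $e^{-cn}$. So the label is $*$ with probability at most $2(\nu+e^{-cn})$.

If an edge $\xi\zeta$ of $H$ is monochromatic, then the event of Lemma 7.2 occurs for $\xi,-\zeta$, or that of Lemma 7.1 occurs for $\zeta$. This has probability $\delta^{\omega(1)}$.

Divide $P$ into layers according to $\lfloor|\arcsin\xi_1|/\phi\rfloor$. Every edge lies within two consecutive layers. Two layers have $O(s^2\phi^{-(k-2)})$ samples, which is at most $t$ because $t\ge\lambda^{30}\delta^{-(1-2/k)}$.

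For fixed $A$ and sample points, draw the labels one layer at a time, each conditioned on the labels of the preceding layer. This produces a true distribution of labelings of $P$, with the correct marginals on vertices and edges. Every labeling has a $*$ or a monochromatic edge. Hence
$$1\le2|P|(\nu+e^{-cn})+|P|^2\delta^{\omega(1)}.$$
It follows that $\nu\ge c\phi^{k-1}\ge\lambda^{-15k}(t\delta)^{(k-1)/2}$. □

## 8 The Solution for an Odd Number of Colors

**Proposition 8.1.** *Fix an odd $j\ge3$, a dimension $d\ge j+3$, and $\kappa>0$. For all large $t$ there is a $(t,t^{1/j+\kappa})$-local odd map from $S^{d-1}$ to $S^j$.*

*Proof.* (of Theorem 1.3) We may assume $\epsilon<1-2/k$ and, by monotonicity, $t=\lfloor\delta^{-(1-2/k)+\epsilon}\rfloor$. Take $j=k-2$ and $\kappa=\epsilon/4$. Then $L^2t\delta\le\delta^{\epsilon/2}$. Apply Lemma 4.2 with a sufficiently large constant $d$. □

We turn to Proposition 8.1. Fix a small $\eta>0$ and an integer $h>2j/\eta$. Let $T=M^h$, where $M$ is large and odd. Let $\Sigma$ be the boundary of $[-T/2,T/2]^d$, divided into unit cubes. Its vertices have half-integer coordinates.

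Put $X=\Sigma/\pm$, with the path metric. For a subcomplex $K$, write $K^{(i)}$ for its $i$-skeleton. An *odd map on $K$* means a continuous odd map from its preimage in $\Sigma$ to $S^j$.

Since $j$ is odd, the antipodal map of $S^j$ is homotopic to the identity. Obstruction theory for odd maps therefore has untwisted coefficients. We write $\partial^*$ for the coboundary.

**Fact 8.2.** [Ste51, Ser51]

*(a) An odd map $F$ on $K^{(i)}$ has an obstruction cocycle $o(F)\in C^{i+1}(K;\pi_i(S^j))$. It extends over a cell exactly when $o(F)$ vanishes on that cell.*

*(b) Changing $F$ inside each $i$-cell $e$ by $b(e)\in\pi_i(S^j)$ adds $\partial^*b$ to $o(F)$.*

*(c) An odd homotopy between $F$ and $F'$ on $K^{(i-1)}$ gives a cochain $b$ with $\partial^*b=o(F')-o(F)$. Up to sign, $b(e)$ is the class of the resulting map on $\partial(e\times[0,1])$.*

*(d) We have $\pi_j(S^j)=\mathbb Z$, and $\pi_i(S^j)$ is finite for $i>j$.*

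Changes by elements of a fixed finite set, and extensions over a cube, can be made so that bounded Lipschitz constants stay bounded. Indeed, by Arzelà-Ascoli, finitely many input maps approximate all the others within $1/2$. Choose Lipschitz outputs for those inputs, and handle the others by normalized linear interpolation on a collar. We fix one such rule for each cell of $X$. It reads only the data on that closed cell.

Define the *content* $\|K\|$ as the minimum of $\sum R^j$ over covers of $K$ by balls centered at vertices, with integer radii $R\ge1$. Write $K\prec K'$ if $K\subseteq K'$ and the restriction $H^i(K';\pi)\to H^i(K;\pi)$ is zero for all $i>j$ and all finite abelian groups $\pi$. The next lemma is proved in the Appendix.

**Lemma 8.3.** *If $\|K\|\le T^{j-\eta}$, there is a subcomplex $K'$ with $K\prec K'$ and $\|K'\|\le T^\eta\|K\|$.*

An *$(i,\tau)$-system* assigns to every subcomplex $K$ with $\|K\|\le\tau$ a finitely supported distribution of odd maps on $K^{(i)}$. We require consistency under restriction. We also require a bound, independent of $T$, on the Lipschitz constant on each cell.

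**Lemma 8.4.** *There is a $(j+1,T^{j-2\eta})$-system.*

*Proof.* Take $\Gamma$ from Lemma 3.1 with $N=\Theta(T^{j-\eta})$, and orient its edges. Let $A_0:\mathbb R^d\to\mathbb R^{j+1}$ be the projection onto the first coordinates. Let $A_1,\dots,A_N$ be independent standard Gaussian matrices of the same shape.

A point of $\Sigma^{(j)}$ has at most $j$ coordinates that are not half-integers. Hence $\|A_0x\|\ge1/2$ there, and $F_0(x)=A_0x/\|A_0x\|$ has bounded Lipschitz constant. Almost surely each $A_v$ likewise defines an odd map on $X^{(j)}$. Denote its obstruction by $o_v$, and that of $F_0$ by $o_0$.

*Changing one row.* Consider the linear homotopy between two matrices that differ in one row. Its zeros lie in the common kernel of the other $j$ rows, which we call its *wall*.

In each use below, the following hold almost surely. Both matrices are nonzero on $\Sigma^{(j)}$. The wall misses $\Sigma^{(j-1)}$, and meets each $j$-cell transversally in at most one point. Thus the homotopy has at most one zero over each $j$-cell, and that zero is nondegenerate. Fact 8.2(c) gives a cochain with values in $\{0,\pm1\}$, supported on cells that meet the wall.

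Replacing rows one at a time gives bounded integer cochains $b_0$ and $b_e$ with
$$\partial^*b_0=o_1-o_0,\qquad\partial^*b_e=o_v-o_u\quad\text{for }e=(u,v).$$
Negating the last row of $A_v$ negates its obstruction. This gives a cochain $b_v$ with $\partial^*b_v=-2o_v$, for $1\le v\le N$.

*The walls are sparse.* Let $W_v$ be the union of the walls used for $b_v$ and for the three $b_e$ with $e\ni v$. Each wall is a uniformly random subspace of codimension $j$. So $W_v$ meets a given ball of radius $R$ with probability at most $C(R/T)^j$.

Split $\Gamma$ into ten classes in which pairwise distances are at least three. Within a class the $W_v$ are independent. For an integer $q$, the probability that at least $qR^j$ of them meet the ball is at most $(CT^{-\eta})^{qR^j}$. There are $O(T^d)$ balls. Taking $q$ to be a large constant, we can fix the matrices so that every ball of radius $R$ meets $O(R^j)$ of the $W_v$.

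*The distribution.* Given $K$, sample $f_e$ on all edges at the vertices $v$ for which $W_v$ meets $K$. There are $O(\|K\|)\le\gamma N$ such edges. Set the other bits to zero, and put
$$n_v=\frac12\Big([v=1]+\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e\Big),\qquad b=b_0+\sum_ef_eb_e+\sum_{v\ge1}n_vb_v.$$
Then $\partial^*b=-o_0$.

By (2), $n_v$ is an integer whenever $b_v$ is nonzero on $K$. Every cell meets $O(1)$ of the $W_v$, so $b$ is bounded and integral on $K$. Its value on a cell reads only the bits that would be sampled for that cell alone. Change $F_0$ by $b$ and extend it over $K^{(j+1)}$. Lemma 3.1 gives consistency. □

**Lemma 8.5.** *If $i>j$ and $\tau\le T^{j-2\eta}$, an $(i,\tau)$-system yields an $(i+1,\tau T^{-4\eta})$-system.*

*Proof.* Let $\|K\|\le\tau T^{-4\eta}$. By Lemma 8.3, choose
$$K\prec K_1\prec K_2,\qquad\|K_2\|\le\tau T^{-2\eta}.\tag{8}$$
Sample $F$ on $K_2^{(i)}$. Its obstruction is a cocycle on $K_2$ with values in the finite group $\pi=\pi_i(S^j)$. Since $K_1\prec K_2$, the equation $\partial^*b=-o(F)$ has a solution on $K_1$.

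Two solutions differ by an $i$-cocycle on $K_1$, which restricts to a coboundary on $K$. So $b|_K$ is determined modulo the group $B^i(K;\pi)$ of coboundaries. Choose a uniform element of this coset, change $F$ by it, and extend over $K^{(i+1)}$.

The resulting distribution does not depend on the choice in (8). Given another choice $K_1',K_2'$, Lemma 8.3 provides $K_3\succ K_2\cup K_2'$ of content at most $\tau$. Sample $F$ on $K_3^{(i)}$. The equation then has a solution on all of $K_2\cup K_2'$, so both choices select the same coset.

Finally, let $K^-\subseteq K$. The same $K_1,K_2$ satisfy (8) for $K^-$. Restriction $B^i(K;\pi)\to B^i(K^-;\pi)$ is a surjective homomorphism, so it takes the uniform distribution on a coset to the uniform distribution on a coset. This proves consistency. □

*Proof.* (of Proposition 8.1) Lemmas 8.4 and 8.5 give a $(d-1,T^{j-4d\eta})$-system. Given at most $t$ points of $S^{d-1}$, project them radially to $\Sigma$. Let $K$ be the union of the closed cells within distance 1 of their images in $X$. Then $\|K\|\le Ct$. So if $t\le cT^{j-4d\eta}$, we may sample the map on $K$ and evaluate it at these points.

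If $\|x+y\|\le c/T$, the projections of $x$ and $-y$ are joined over $K$ by a path of length $O(T\|x+y\|)$. Hence $\|F(x)+F(y)\|\le CT\|x+y\|$. For all other pairs this inequality is automatic. Choose $\eta$ small in terms of $\kappa$, and take the least admissible $T$. Then $CT\le t^{1/j+\kappa}$ for large $t$. □

# Appendix

## 9 Proofs of Lemmata

*Proof.* (of Lemma 3.1) Take a 3-regular expander in which $|\partial W|\ge5\gamma|W|$ whenever $|W|\le N/2$. For an edge set $S$ with $|S|\le\gamma N$, let $\mathcal W_S$ consist of the sets $W$ with $|W|\le N/2$ and $\partial W\subseteq S$.

These sets have size at most $N/5$, so $\mathcal W_S$ is closed under symmetric difference. The linear map $\partial$ is injective on it. Hence the equations
$$\sum_{e\in\partial W}f_e=[1\in W]\qquad(W\in\mathcal W_S)$$
are consistent over $\mathbb F_2$ and closed under addition. Choose a uniform solution.

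For $S'\subseteq S$, the equations supported on $S'$ are exactly those of $\mathcal W_{S'}$. So the marginals agree. Singletons $W$ give (2). □

*Proof.* (of Lemma 5.2) Let $a=\lceil C_0d\log(td)\rceil$, let $N$ be the least even integer at least $3at/\gamma$, and take independent standard Gaussian vectors $g_v$. All have norm at most $N$, except with probability at most $d/N$.

For a fixed unit $x$, the number of $v$ with $|g_v\cdot x|\le2w$ is binomial with mean at most $2d$. It exceeds $a$ with probability at most $(2ed/a)^a\le2^{-a}$. An $N^{-2}$-net has at most $(3N^2)^d$ points. For large $C_0$, a union bound over the net gives (i).

By Fact 2.2, except with probability at most $N^ae^{-2a\log N}$, every matrix formed from $a$ of the vectors has norm at most $4\sqrt{a\log N}$. Cauchy-Schwarz gives (ii). □

*Proof.* (of Lemma 6.2) For $h=(f\pm g)/2$, let $K_h(\rho)=\mathbb E[h(Z)h(Z_\rho)]$. The function $K$ is the difference of these two functions, and $|K_h|\le1$. Write $D_\rho$ for the forward difference with step $\rho$.

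We first show that, for $q\le3$ and nonnegative $\rho_i$ with sum at most 1,
$$D_{\rho_1}\cdots D_{\rho_q}K_h(0)\ge-2^q/(N-1).\tag{9}$$
Take independent standard Gaussian vectors $Y_i^0,Y_i^1,Z_1,\dots,Z_N$, and put
$$S_l=\sum_{b\in\{0,1\}^q}(-1)^{|b|}\,h\Big(\sum_i\sqrt{\rho_i}\,Y_i^{b_i}+\sqrt{1-\textstyle\sum_i\rho_i}\;Z_l\Big).$$
Together the $S_l$ read at most $16N$ variables, so $\mathbb E(\sum_lS_l)^2\ge0$. Each diagonal term is at most $4^q$. Each off-diagonal term is $2^q$ times the left side of (9). This proves (9).

Let $\rho\le1/2$ be a power of two. The case $q=3$ gives
$$D_\rho^2K_h(0)\le D_\rho^2K_h(x)+8/(N-1)\qquad(0\le x\le1-2\rho).$$
Average over $x=(i+i')\rho$ with $0\le i,i'<1/(2\rho)$. The second differences on the right sum to $D_{1/2}^2K_h(0)\le4$. Together with the case $q=2$, this gives
$$|D_\rho^2K_h(0)|\le16\rho^2+8/(N-1).$$
Finally, $m(2\rho)-m(\rho)=D_\rho^2K(0)/(2\rho)$. Sum over $\rho=1/n,2/n,\dots,\eta/2$. □

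## 10 Filling Complexes of Small Content (proof of Lemma 8.3)

By Pontryagin duality, it suffices that every cycle in $K$ of dimension above $j$, with any finite coefficient group, bounds in $K'$.

For $0\le l\le h$, call the closed cells of the grid of side $M^l$ on $X$ *$l$-blocks*. The *weight* of a finite collection of balls is the sum of the $j$-th powers of their radii.

**Radial projection:** Let $Q$ be a cube of side $R$ and dimension $q>j$. Suppose a compact subset of $Q$ has a cover of weight $\mu<cR^j$. Pick a uniform point $p$ in the concentric cube of side $R/2$. For small $c$, with probability at least $1/2$ it avoids all the doubled balls.

In that case, projection from $p$ to $\partial Q$ sends a ball of radius $r$ centered at $x$ to a set of diameter $O(rR/\|p-x\|)$. Since $j<q$, we have $\mathbb E(R/\|p-x\|)^j=O(1)$. So for some $p$, radial projection deforms the set into $\partial Q$, fixes $\partial Q$, and leaves a cover of weight $O(\mu)$.

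**The induction:** Round the radii in an optimal cover of $K$ up to powers of $M$. This gives $K\subseteq B_0\cup\dots\cup B_h$, where $B_l$ is a union of at most $w/M^{lj}$ $l$-blocks and $w=CM^j\|K\|$.

We construct unions $Y_l$ of at most $Cw/M^{lj}$ $l$-blocks, starting with $Y_0=B_0$. Put $E_l=Y_l\cup B_{l+1}\cup\dots\cup B_h$, and let $P_l$ be the union of the $(l+1)$-blocks that meet $Y_l$. We ensure that every cycle in $E_l$ of dimension above $j$ is homologous, within $E_l\cup P_l$, to a cycle in $E_{l+1}$.

Set $R=M^{l+1}$. Call the $(l+1)$-blocks inside $B_{l+1}\cup\dots\cup B_h$ *frozen*. Process the other blocks of $P_l$ in decreasing dimension $q=d-1,\dots,j+1$.

At dimension $q$, the current image of $E_l$ lies in frozen blocks and blocks of dimension at most $q$. Each unfrozen $q$-dimensional block carries a cover of its part of the image of $Y_l$, and these covers have total weight $O(w)$. This holds initially because an $l$-block meets $O(1)$ of the larger blocks.

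If the cover of a block has weight at least $cR^j$, freeze the block and its faces. Otherwise apply radial projection inside it. These deformations fit together continuously and fix all frozen blocks. Give each unfrozen $(q-1)$-dimensional block the projected covers of the $O(1)$ unfrozen $q$-dimensional blocks that meet it. The total weight grows by a constant factor.

At the end, $O(w/R^j)$ new blocks have been frozen. Let $Y_{l+1}$ be their union with $B_{l+1}$. We have deformed $E_l$ into the union of $E_{l+1}$ with a $j$-dimensional subcomplex of $P_l$. A cellular cycle of dimension above $j$ in this union lies in $E_{l+1}$, as required.

Since $\|K\|\le T^{j-\eta}$ and $h\eta>2j$, we have $Cw<T^j$. So $E_h=Y_h$ is empty. Every cycle in question therefore bounds in
$$K'=E_0\cup P_0\cup\dots\cup P_{h-1}.$$
Each $P_l$ has content $O(M^jw)$. Hence $\|K'\|\le CM^{2j}\|K\|\le T^\eta\|K\|$. □
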